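# The Price of Honesty in Multi-Principal Assistance Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A robot that serves $N$ humans must learn their rewards from behavior that they can adjust in order to steer it. Fickinger et al. (2020a) suggested that the consequences of demonstrations could discipline such humans without money. We determine how much welfare this idea can secure. Suppose that a fraction $\alpha\le 1/2$ of each human's reward comes from episodes that affect her alone. With $M$ arms, the optimal social regret is

$$\Theta\left(\min\left\{1,\ \sqrt{\frac{\log M}{N}}+\frac{\log M}{\alpha N}\right\}\right).$$

For MDPs with $d$ reward features, the same worst-case law holds with $d$ in place of $\log M$. The upper bound is attained by a prior-free shared-control mechanism in which honest demonstration is exactly a dominant strategy. The lower bound holds in every Bayes–Nash equilibrium of every protocol, even if the robot knows the prior. When all consequences are shared, we show that every equilibrium can have distortion $\Omega((M/\log M)^{1/5})$. Giving up dominant strategies, the classical escape from Gibbard's theorem, therefore still leaves a polynomial loss of welfare.

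## 1 Introduction

In an assistance game, a robot maximizes a reward that only its human principal knows (Hadfield-Menell et al., 2016). With one principal, the human wants the robot to learn the truth. With several, each would like it to learn whatever tilts its policy her way.

Fickinger et al. (2020a) introduced *multi-principal assistance games* to study this conflict. They observed that a misleading demonstration is costly, because the demonstrator has to live with it. For a bandit version of the game they set the goal of minimizing social regret, and gave a mechanism whose worst-case welfare ratio, or distortion, is $O(\sqrt{M\log M})$. The central questions remained open. Can a robot approach optimal welfare when the humans are strategic? How consequential must demonstrations be, and how much reward must be sacrificed in them?

We first show that two natural hopes fail. One might hope that the obstacle comes from insisting on dominant strategies, since assistance games are Bayesian. But when every action affects everyone, there are priors under which all equilibria of all robot policies have polynomial distortion (Theorem 1). One might instead hope that sufficiently consequential demonstrations solve the problem. But if the humans' sessions are independent of each other, dominant strategies force a constant welfare gap, however large the stakes (Theorem 2).

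We then show what works. The robot can use a small share of each human's own episodes to cancel her influence on the shared policy. Every human then does best by behaving as if nobody were learning from her. If each sacrifices at most $b$, the shared policy loses $O(\log M/(bN))$ in welfare (Theorem 4). No equilibrium of any protocol achieves a better trade-off in the range that matters for regret (Theorem 3). This determines the optimal regret up to constants (Theorem 5). In particular, vanishing regret is possible exactly when $\alpha N/\log M\to\infty$.

### 1.1 Related Work

**Value Alignment.** The closest work is that of Fickinger et al. (2020a,b). They show that large stakes make it dominant to demonstrate a best action, provided rewards have a gap. They also elicit rankings by withholding reward. Neither paper bounds the regret with strategic humans. Kleine Buening et al. (2025) show that strategyproof learning from human feedback can lose a factor linear in the number of labelers. Cancelling an incentive by a compensating term is in the spirit of utility indifference (Armstrong, 2010).

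**Mechanism Design.** Our shared policy is the exponential mechanism of McSherry and Talwar (2007), which is approximately truthful. Huang and Kannan (2012) make it exactly truthful with money. Nissim et al. (2012) obtain exact truthfulness without money by restricting how agents may react to the outcome; their bounds need a utility gap between finitely many types. Our cancellation needs neither payments nor a gap. Paying with suboptimal behavior resembles money burning (Hartline and Roughgarden, 2008), except that here the value of the currency is itself private.

**Voting Theory.** Dominant-strategy lotteries are severely limited (Gibbard, 1978; Hylland, 1980; Barberà et al., 1998), and Theorem 2 is a local argument of Hylland's kind. Distortion has been studied for ordinal rules (Boutilier et al., 2015) and for truthful cardinal rules (Filos-Ratsikas and Miltersen, 2014; Bhaskar and Ghosh, 2018). For rewards with range $[0,1]$, Lee (2019) achieves $O(M^{2/3})$. We know of no earlier polynomial lower bound for Bayesian equilibria under this normalization.

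**Large Populations and Correlation.** Correlated information often helps a designer (Crémer and McLean, 1988; Abreu and Matsushima, 1992). So do large populations, if one accepts approximate incentives or restricts beliefs (Azevedo and Budish, 2019; Núñez and Pivato, 2019). Our Bayesian lower bounds must defeat both effects. They borrow the noisy signals of global games (Carlsson and van Damme, 1993) and the device of summing local incentive constraints under a worst-case information structure (Brooks and Du, 2021). The scale $N^{-1/2}$ is familiar from public goods (Mailath and Postlewaite, 1990).

## 2 Impossibility Results for Strategic Demonstrators

### 2.1 Shared and Personal Episodes

An *environment* is a compact convex set $K\subset\mathbb R^d$. In an MDP, $K$ is the set of expected feature counts of mixtures of policies. In a bandit with $M$ arms, it is the simplex of distributions over arms.

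Human $h$ has a private affine reward $u_h$ on $K$, with minimum $0$ and maximum $1$. The social welfare is $w=\frac1N\sum_h u_h$, and $w^*=\max_K w$. Fickinger et al. normalize rewards to sum to one. We normalize the range, which applies to any MDP and makes a reward recoverable from choices.

A fraction $\alpha\in[0,1)$ of each human's experience consists of *personal episodes*, which affect only her. The rest is *shared*. If her personal episodes average to $y_h\in K$ and the shared ones to $x\in K$, her utility is

$$U_h=\alpha\,u_h(y_h)+(1-\alpha)\,u_h(x).$$

A *protocol* is any game among the humans induced by a robot policy. It may involve many rounds, free messages, randomization and transfers of control, but no money. Each strategy profile yields expected outcomes $x,y_1,\dots,y_N$.

**Example 1 (Apprenticeship).** In multi-principal apprenticeship learning, $y_h$ is the demonstration of $h$ and $x$ is the deployed policy.

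**Example 2 (Bandit apprentice).** In the multi-principal bandit apprentice game, the robot decides who pulls an arm in each of $T$ rounds, and every pull affects everyone. Here $\alpha=0$, and $x$ is the vector of frequencies of the pulls.

A robot that knew the rewards would achieve average utility $\alpha+(1-\alpha)w^*$. The *regret* is the shortfall from this benchmark. It is the sum of

$$\mathrm{Loss}=(1-\alpha)\big(w^*-w(x)\big)\qquad\text{and}\qquad \mathrm{Cost}=\frac{\alpha}{N}\sum_h\big(1-u_h(y_h)\big).$$

In Example 2, the cumulative regret is $T$ times the loss.

**Definition 1 (Solution concepts).** A protocol is *straightforward* if every human has a dominant strategy for each of her possible rewards. A *prior* is a distribution over profiles of types, where a type consists of a reward and possibly a private signal. An *equilibrium* is a Bayes–Nash equilibrium in measurable strategies.

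Our Bayesian lower bounds allow the robot to design its protocol for the prior, commit to it, and select the best equilibrium.

### 2.2 Hardness of the Bandit Apprentice in Every Equilibrium

With independent types, a robot that knows the prior does fairly well. Let $Z_a=\sum_h u_h(a)$. Then

$$\mathbb E\max_a Z_a\le\ln\sum_a\mathbb E e^{Z_a}\le \ln M+(e-1)\max_a\mathbb E Z_a .$$

A random dictator obtains total reward at least $1$, and the best fixed arm obtains $\max_a\mathbb EZ_a$. The better of the two is within a factor $\ln M+2$ of optimal. At the other extreme, humans who know each other's rewards can be checked against one another. The hard case lies in between.

**Theorem 1.** *Let $\alpha=0$ and $3\le N\le M/2$, and put $C=\lfloor (N/(14\ln N))^{1/5}\rfloor$. There is a prior such that every equilibrium of every protocol satisfies*

$$\mathbb E\,w^*\ \ge\ \frac{C}{128}\,\mathbb E\,w(x).$$

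*For $N=\lfloor M/2\rfloor$, the distortion is $\Omega((M/\log M)^{1/5})$.*

In the construction, each of $C$ arms is backed by a small group. Its members care little about the arm until a hidden state crosses a threshold, and they see noisy signals of that state. If all of them overstate their signals slightly, their behavior looks exactly like honest behavior in a slightly higher state. Cross-checking cannot expose this, so the arm's probability can barely rise as the state approaches the threshold. The robot could reward honest members with their favorite arms, but the many outsiders could claim the same reward.

The rewards in this construction sum to between $1$ and $2$. The theorem therefore also holds, within a factor $2$, for unit-sum rewards.

### 2.3 Limits of Independent Demonstrations

A protocol has *independent sessions* if $y_h$ depends only on the strategy of $h$. This includes passive observation. It also includes shared control in which the robot prompts or overrides each human based on her own actions.

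**Theorem 2.** *Let $M\ge3$, let $N$ be a multiple of $3$, and let $\alpha\in[0,1)$. Every straightforward protocol with independent sessions has $w^*-w(x)\ge 1/90$ on some reward profile.*

Intuitively, an independent session attaches a fixed price to each behavior. A human's influence on the shared policy depends on what the others do, and no fixed price matches it in all cases.

### 2.4 The Trade-off Between Loss and Cost

We now allow arbitrary protocols and personal episodes. Write $\Lambda=\min\{\ln M,N\}$.

**Theorem 3.** *There are absolute constants $c\in(0,1)$ and $N_0$ with the following property. Let $M\ge4$, $N\ge N_0$, $\alpha\le1/2$ and $0\le b\le c\sqrt{\Lambda/N}$. There is a prior under which every equilibrium of every protocol satisfies*

$$\mathbb E\,\mathrm{Cost}\le b\quad\Longrightarrow\quad \mathbb E\,\mathrm{Loss}\ \ge\ c\,\min\left\{1,\frac{\Lambda}{bN}\right\},$$

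*where $\Lambda/0=\infty$. For each $d\ge3$, the same holds with $\Lambda=\min\{d,N\}$ in some environment with at most $d$ features.*

The case $b=0$ has two consequences. First, the bandit apprentice game has cumulative regret $\Omega(T)$ in every equilibrium, even with four arms and arbitrarily many humans. Second, a protocol under which humans always act optimally in their own episodes has constant loss, even if they can also talk freely. Some reward must actually be given up.

## 3 Mechanism Design with Shared Control

### 3.1 The Offset Mechanism

Work in the affine hull of $K$, and fix a Euclidean ball $B\subseteq K$ with center $o$. Choose a reference distribution $\nu$ and a number $D$ in either of two ways:

- $\nu$ is uniform on $K$, and $D=d$.
- $K$ has $M$ vertices, $\nu$ is uniform on them, and $D=\ln M$.

Given a budget $0<b\le\alpha$, set

$$\varepsilon=b/3,\qquad \kappa=(1-\alpha)(e^\varepsilon-1)\le b/2 .$$

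The mechanism has four steps. Weights refer to shares of a human's total experience.

1. **Demonstration.** Each human chooses a policy $p_h\in B$, which is run in her personal episodes with weight $b/2$. The robot lets $\hat u_h$ be the normalized reward whose gradient points along $p_h-o$, or any normalized reward if $p_h=o$.

2. **Deployment.** The shared policy is drawn from the distribution
$$G(dp)\propto \exp\Big(\varepsilon\sum_j\hat u_j(p)\Big)\,\nu(dp).$$

3. **Offset.** Let $G_{-h}$ be the same distribution with $h$ left out of the sum. With weight $\kappa$, the robot runs in the personal episodes of $h$ a policy drawn from
$$Q_h=\frac{e^\varepsilon G_{-h}-G}{e^\varepsilon-1}.$$

4. **Free control.** Each human does as she likes with her remaining weight $\alpha-b/2-\kappa$. The robot ignores what she does.

As in the manipulability analysis of Fickinger et al. (2020a), the robot observes the demonstrated policy. Step 3 makes each human's session depend on the other demonstrations, as Theorem 2 requires.

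### 3.2 Incentive-Compatibility and Efficiency

**Theorem 4.** *In every environment, the offset mechanism is well defined and straightforward. The unique dominant demonstration of $h$ is the maximizer of $u_h$ on $B$, and it gives $\hat u_h=u_h$. On every reward profile,*

$$\mathrm{Cost}\le b\qquad\text{and}\qquad \mathrm{Loss}\le\frac{3D}{bN}.$$

The reason is the identity

$$(1-\alpha)\,G+\kappa\,Q_h=(1-\alpha)\,e^\varepsilon\,G_{-h}.\tag{1}$$

Whatever a human adds to the shared policy is removed from her personal episodes. Only the direct consequences of her demonstration remain, and these favor honesty however small they are.

Identity (1) holds for any estimate $\hat u_h$ with values in $[0,1]$ computed from the session of $h$ alone. Step 1 can therefore be replaced by any inverse reinforcement learning method, run on finitely many trajectories. No human then gains from influencing the estimate. An estimation error of $\delta$ in the supremum norm adds at most $2\delta$ to the loss.

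The mechanism also handles criteria other than the sum. Let $W:[0,1]^N\to\mathbb R$ be concave and nondecreasing, and suppose that each argument can change it by at most $\sigma$. Use the exponent $\varepsilon W(\hat u_1,\dots,\hat u_N)/\sigma$ with $\nu$ uniform on $K$, and define $G_{-h}$ by setting $\hat u_h=0$. The mechanism remains straightforward, and its shared policy is within $3\sigma d/b$ of optimal for $W$.

### 3.3 Optimal Regret

Let $\mathcal R_{\mathrm{dom}}$ be the infimum, over straightforward protocols, of the worst-case regret. Let $\mathcal R_{\mathrm{Bayes}}$ be the supremum over priors of the infimum, over protocols and their equilibria, of the expected regret.

**Theorem 5.** *For bandits with $M\ge4$ arms, $N\ge N_0$ and $0\le\alpha\le1/2$, both $\mathcal R_{\mathrm{dom}}$ and $\mathcal R_{\mathrm{Bayes}}$ are*

$$\Theta\left(\min\left\{1,\ \sqrt{\frac{\ln M}{N}}+\frac{\ln M}{\alpha N}\right\}\right),$$

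*with absolute constants. For the worst environment with $d\ge3$ features, the same holds with $d$ in place of $\ln M$.*

Knowing the prior and dropping dominant strategies thus gains only a constant factor in the worst case. Personal episodes begin to help when their total weight $\alpha N$ passes $\ln M$. Once $\alpha$ reaches $\sqrt{\ln M/N}$, more of them no longer improve the rate.

## 4 Conclusion and Future Work

The consequences of demonstrations can support honest and nearly optimal assistance, in any MDP and without money. This takes personal episodes that respond to what the others have shown, and a small sacrifice of reward. We have determined the optimal regret up to constants.

Several questions remain. Theorem 1 is not known to be tight: its exponent is $1/5$, while Lee's upper bound has exponent $2/3$. Its strongest form also takes $N$ proportional to $M$, whereas Theorems 3 and 5 hold for all large $N$. The offset mechanism assumes that the robot can commit and that humans cannot refuse Step 3. We have not addressed collusion or the computational cost of sampling from $G$.

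## Appendix A. The Drift Lemma

Fix an equilibrium of a protocol. Its outcomes $x,y_h$ are then bounded measurable functions of the type profile. No human gains by playing the strategy of another type, and this is the only property we use.

Let $\rho$ and $f$ be Lipschitz probability densities on $\mathbb R$ with integrable derivatives. Write $\psi_\rho=-\rho'/\rho$ and $\psi_f=-f'/f$ wherever the densities are positive. A possibly random set $S$ of humans is a *$(\rho,f)$-group* if the following conditions hold.

- Conditionally on $S$ and on the types of non-members, a state $\theta\sim\rho$ and noises $\xi_h\sim f$, for $h\in S$, are independent.
- A member's type consists of her membership and the number $\min\{s_h,0\}$, where $s_h=\theta+\xi_h$.
- A member is *weak* if $s_h<0$ and *strong* otherwise. Whenever $h$ is weak, she has a fixed reward $\bar u_h$.

**Lemma 1.** *Let $S$ be a $(\rho,f)$-group, and let $\Phi_h=\alpha\bar u_h(y_h)+(1-\alpha)\bar u_h(x)$. Suppose that $\Phi_h=F+P_h+\mathrm{const}$, where $F$ and $P_h$ are bounded functions of the type profile and $F$ is the same for all members. Then*

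$$\mathbb E[\psi_\rho(\theta)F]\ \le\ \sum_h\mathbb E\big[\mathbf 1_{h\in S}\,|\psi_f(\xi_h)|\,|P_h|\big].$$

*Proof.* Regard the outcomes as functions of the signals $s=(s_h)_{h\in S}$ and the remaining data. Let $\delta>0$. A weak member can act as if her signal were $s_h+\delta$. For a strong member this shift changes nothing, since her type stays the same. Writing $e_h$ for the coordinate vector, we obtain

$$\mathbb E\big[\mathbf 1_{h\in S}\big(\Phi_h(s+\delta e_h)-\Phi_h(s)\big)\big]\le0 .$$

The constant in $\Phi_h$ cancels. The shift replaces the density $f$ of $\xi_h$ by $f(\cdot-\delta)$. As $\delta\to0$, the quotient $(f(\cdot-\delta)-f)/\delta$ tends to $-f'$ in $L^1$. Also, $f'=0$ almost everywhere on $\{f=0\}$. Hence

$$\mathbb E\big[\mathbf 1_{h\in S}\,\psi_f(\xi_h)\,(F+P_h)\big]\le0 .\tag{2}$$

Now condition on $S$ and on the non-members' types. The joint density of $(\theta,s)$ is $\pi=\rho(\theta)\prod_{h\in S}f(s_h-\theta)$, and almost everywhere

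$$\partial_\theta\pi=\pi\cdot\Big(\sum_{h\in S}\psi_f(\xi_h)-\psi_\rho(\theta)\Big).$$

For fixed $s$, this derivative integrates to zero over $\theta$, and $F$ does not depend on $\theta$. Therefore

$$\mathbb E\Big[\sum_{h\in S}\psi_f(\xi_h)F\Big]=\mathbb E[\psi_\rho(\theta)F].$$

Summing (2) over $h$ proves the lemma. ∎

## Appendix B. Proof of Theorem 1

We may assume $C\ge1$. By definition, $14\,C^5\ln N\le N$.

**The prior.** Use $N$ *favorite* arms $a_1,\dots,a_N$ and $C$ *candidate* arms $j=1,\dots,C$. Any remaining arms are worthless to everyone.

Each human independently joins group $S_j$ with probability $\gamma=C/N$ for each $j$, these events being mutually exclusive. Otherwise she is an *outsider*, which has probability $1-C^2/N\ge1/2$. Outsiders receive no signal.

The groups have independent states $\theta_j$ with density

$$\rho(\theta)=\frac1{C+1}\begin{cases}e^{\theta/C}&\theta\le0,\\ e^{-\theta}&\theta>0.\end{cases}$$

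The noises are independent with the triangular density $f(\xi)=\max\{0,1-|\xi+1|\}$, supported on $[-2,0]$. Members' types are as in Appendix A, so each $S_j$ is a $(\rho,f)$-group.

Human $h$ has reward $1$ for $a_h$. A member of $S_j$ has reward $1/C$ for arm $j$ if she is weak, and $1$ if she is strong. All other rewards are $0$.

**The optimum is large.** If $\theta_j\ge2$, all members of $S_j$ are strong. This happens for some $j$ with probability

$$1-\Big(1-\frac{e^{-2}}{C+1}\Big)^C\ge1-\exp(-e^{-2}/2)\ge\frac1{16}.$$

Group sizes are independent of the states and have mean $C$. Thus

$$N\,\mathbb E\,w^*\ge C/16.\tag{3}$$

**Favorite arms provide little incentive.** Let $m_{hj}(s,\theta)$ be the expectation of $x(a_h)$, given $\theta_j=\theta$, when $h$ acts as a member of $S_j$ with signal $s$ and the others follow the equilibrium. Given the states, the others' types are independent of hers, so this quantity does not depend on her true type.

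Let $m_h=\mathbb E[x(a_h)\mid h\text{ is an outsider}]$. Then

$$\sum_hm_h\le2\sum_h\mathbb E\,x(a_h)\le2.$$

An outsider values only $a_h$, holds the prior belief about the others, and can imitate any member. Therefore

$$\int\rho(\theta)\,m_{hj}(s,\theta)\,d\theta\le m_h\qquad\text{for all } j \text{ and } s.\tag{4}$$

We have

$$\mathbb E\big[\mathbf 1_{h\in S_j}|\psi_f(\xi_h)|\,x(a_h)\big]=\gamma\iint\rho(\theta)\,|f'(s-\theta)|\,m_{hj}(s,\theta)\,d\theta\,ds .$$

Put $L=2+C\ln N$. Since $|f'|\le1$, inequality (4) bounds the part of the integral with $|s|\le L$ by $2Lm_h$. The part with $|s|>L$ requires $|\theta|>L-2$. As $m_{hj}\le1$ and $\int|f'|=2$, it is at most

$$2\Pr(|\theta|>L-2)\le2e^{-(L-2)/C}=2/N.$$

Summing over $h$ gives

$$\sum_h\mathbb E\big[\mathbf 1_{h\in S_j}|\psi_f(\xi_h)|\,x(a_h)\big]\le\gamma(4L+2)\le\frac{14\,C^2\ln N}{N}.\tag{5}$$

**Good candidates are rarely played.** Apply Lemma 1 to $S_j$ with $F=x(j)/C$ and $P_h=x(a_h)$. Here $\psi_\rho=1$ on $\theta>0$ and $\psi_\rho=-1/C$ on $\theta<0$. Together with (5), this yields

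$$\mathbb E[x(j)\mathbf 1_{\theta_j>0}]\le\frac1C\,\mathbb E\,x(j)+\frac{14\,C^3\ln N}{N}.$$

Summing over the $C$ candidates,

$$\sum_j\mathbb E[x(j)\mathbf 1_{\theta_j>0}]\le\frac1C+\frac{14\,C^4\ln N}{N}\le\frac2C.\tag{6}$$

**Welfare is small.** Each favorite arm has total reward $1$. Almost surely, $S_j$ has strong members only if $\theta_j>0$. The total reward of candidate $j$ is therefore at most

$$2C\Big(\frac1C+\mathbf 1_{\theta_j>0}\Big)+(|S_j|-2C)_+ .$$

Since $z_+\le2^z$ for all real $z$, and $\mathbb E\,2^{|S_j|}=(1+\gamma)^N\le e^C$, we have

$$\sum_j\mathbb E(|S_j|-2C)_+\le C(e/4)^C\le1.$$

Using (6), we conclude that $N\,\mathbb E\,w(x)\le1+2+4+1=8$. Comparing with (3) proves the theorem. ∎

## Appendix C. Proof of Theorem 2

Treat all arms beyond the third as copies of arm 1. Give $2N/3$ humans the reward $u^s=(1,s,0)$ and the others the reward $v^t=(0,t,1)$, where

$$s\in[s_0,s_1]=[0.65,\,0.75],\qquad t\in[t_0,t_1]=[0.4,\,0.6].$$

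Let $x(s,t)$ be the shared outcome under the dominant strategies. Let $Y(s)=\frac{\alpha}{1-\alpha}\sum_h y_h$, summed over the first group. By independence of sessions, $Y$ does not depend on $t$.

Switch the members of the first group, one at a time, from their strategies for $u^s$ to their strategies for $u^{s'}$. Adding their dominance inequalities gives

$$u^s\cdot\big(x(s,t)+Y(s)\big)\ge u^s\cdot\big(x(s',t)+Y(s')\big).$$

The left side is thus convex in $s$, with subgradient $x_2(s,t)+Y_2(s)$, and it is an integral of this subgradient. Subtract the resulting identities for $t$ and $t_0$, which eliminates $Y$. In terms of

$$\Gamma(s,t)=x(s,t)-x(s,t_0)-x(s_0,t)+x(s_0,t_0),$$

we obtain the first equation below. The second follows in the same way from the other group.

$$\Gamma_1+s\,\Gamma_2=\int_{s_0}^s\Gamma_2(r,t)\,dr,\qquad \Gamma_3+t\,\Gamma_2=\int_{t_0}^t\Gamma_2(s,r)\,dr .$$

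Since $\Gamma_1+\Gamma_2+\Gamma_3=0$, their sum is

$$(s+t-1)\,\Gamma_2(s,t)=\int_{s_0}^s\Gamma_2(r,t)\,dr+\int_{t_0}^t\Gamma_2(s,r)\,dr .$$

On our rectangle, $s+t-1\ge1/20$. The finite quantity $A=\sup e^{-100(s+t)}|\Gamma_2(s,t)|$ therefore satisfies $A/20\le 2A/100$. Hence $\Gamma_2=0$, and in particular

$$x_2(s_1,t_1)\le x_2(s_1,t_0)+x_2(s_0,t_1).$$

The welfares of the three arms are $(2,\ 2s+t,\ 1)/3$. At $(s_1,t_1)$ we have $2s+t=2.1$, so the welfare gap is at least $(1-x_2)/30$. At $(s_1,t_0)$ and $(s_0,t_1)$ we have $2s+t=1.9$, so the gap is at least $x_2/30$. The three gaps sum to at least $1/30$, and one of them is at least $1/90$. ∎

## Appendix D. Proof of Theorem 3

Let $n_0=200\cdot800^2$ and $N_0=2n_0$. We make no attempt to optimize constants. Put

$$k=\min\big\{\lfloor\log_2(M-2)\rfloor,\ \lfloor N/(2n_0)\rfloor\big\},\qquad n=\lfloor N/(2k)\rfloor .$$

Then $k=\Theta(\Lambda)$, $n\ge n_0$ and $kn\ge N/4$. Fix $\tau\in(0,1]$ with $n\tau^2\ge n_0$, to be chosen at the end.

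**The prior.** There is one arm for each $\sigma\in\{0,1\}^k$, which settles $k$ binary issues. There are two further arms $g$ and $g'$, and any remaining arms are copies of $g$. Each issue has its own $n$ supporters and $n$ opponents, and these roles are public. The rewards are as follows.

| Human | Arm $\sigma$ | Arm $g$ | Arm $g'$ |
|---|---|---|---|
| Weak supporter of issue $j$ | $0.6+0.1\sigma_j$ | $1$ | $0$ |
| Strong supporter of issue $j$ | $0.6+0.3\sigma_j$ | $1$ | $0$ |
| Opponent of issue $j$ | $0.8-0.2\sigma_j$ | $0$ | $1$ |
| Anyone left over | $1$ | $0$ | $0$ |

Independently for each $j$, the supporters form a $(\rho,f)$-group $S_j$ with

$$\rho(\theta)=\frac{e^{-|\theta|/\tau}}{2\tau},\qquad f(\xi)=\frac{e^{-|\xi|}}2 .$$

Let $e_j$ be the mass that $x$ puts outside the arms $\sigma$ with $\sigma_j=\mathbf 1_{\theta_j>0}$. Let $\bar e=\frac1k\sum_j\mathbb E\,e_j$.

**Accuracy has a cost.** Let $\bar u$ be the reward of a weak supporter of issue $j$. Apply Lemma 1 with

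$$F=(1-\alpha)\bar u(x),\qquad P_h=-\alpha\big(1-\bar u(y_h)\big).$$

Here $|\psi_f|=1$ and $\psi_\rho(\theta)=\operatorname{sgn}(\theta)/\tau$.

If $\theta_j>0$, then $\bar u(x)\ge0.7-e_j$. If $\theta_j<0$, then $\bar u(x)\le0.6+e_j$. Moreover, $1-\bar u\le3(1-u_h)$ on every arm, whether $h$ is weak or strong. The lemma therefore gives

$$\frac{1-\alpha}{\tau}\big(0.05-\mathbb E\,e_j\big)\le3\sum_{h\in S_j}\mathbb E\big[\alpha(1-u_h(y_h))\big].$$

Summing over $j$ and using $\alpha\le1/2$, we find

$$\bar e\le0.03\quad\Longrightarrow\quad\mathbb E\,\mathrm{Cost}\ge\frac{k}{300\,\tau N}.\tag{7}$$

**Inaccuracy causes a loss.** Let $B_j$ be the number of strong supporters of issue $j$, and put $\Delta_j=0.2(B_j-n/2)$. The $2n$ humans attached to this issue obtain a total of $1.4n+\sigma_j\Delta_j$ from arm $\sigma$, and $n$ from $g$ or $g'$.

An optimal arm is thus given by $\sigma_j=\mathbf 1_{\Delta_j>0}$ for all $j$. Relative to it, an arm $\sigma$ loses $|\Delta_j|$ for each issue that it gets wrong. The arms $g$ and $g'$ lose at least $0.4n\ge|\Delta_j|$ for every issue.

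Let $E_j$ be the event that $\operatorname{sgn}(\theta_j)\Delta_j\ge n\tau/8000$. We claim that $\Pr(E_j)\ge0.99$. First, $|\theta_j|>\tau/200$ except with probability at most $1/200$. For such $\theta_j$,

$$\operatorname{sgn}(\theta_j)\,\mathbb E[B_j-n/2\mid\theta_j]=\frac n2\big(1-e^{-|\theta_j|}\big)\ge\frac{n\tau}{800}.$$

Given $\theta_j$, the variable $B_j$ is binomial. By Chebyshev's inequality, it deviates from its mean by more than $n\tau/1600$ with probability at most $800^2/(n\tau^2)\le1/200$. This proves the claim.

It follows that

$$N\,\mathbb E\big[w^*-w(x)\big]\ge\frac{n\tau}{8000}\sum_j\mathbb E[e_j\mathbf 1_{E_j}]\ge\frac{kn\tau}{8000}\,(\bar e-0.01).$$

Since $kn\ge N/4$ and $\alpha\le1/2$, there is an absolute constant $c_1>0$ such that

$$\bar e>0.03\quad\Longrightarrow\quad\mathbb E\,\mathrm{Loss}\ge c_1\tau.\tag{8}$$

**Choosing $\tau$.** Take $\tau=\min\{1,\ k/(600\,bN)\}$. If $\tau=1$, then $n\tau^2\ge n_0$ is immediate. Otherwise,

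$$n\tau^2\ge\frac{k}{4\cdot600^2\,b^2N}\ge\frac{k}{4\cdot600^2\,c^2\Lambda},$$

which is at least $n_0$ when $c$ is small enough.

With this choice, the cost bound in (7) strictly exceeds $b$. So $\mathbb E\,\mathrm{Cost}\le b$ forces $\bar e>0.03$. After decreasing $c$ if necessary, (8) gives the stated bound on the loss.

All rewards above are affine in $k+2$ features: the coordinates $\sigma_j$, taken to be zero on $g$ and $g'$, and the indicators of these two arms. Taking $k=\min\{d-2,\lfloor N/(2n_0)\rfloor\}$ proves the statement about features. ∎

## Appendix E. Proofs of Theorems 4 and 5

*Proof of Theorem 4.* **Feasibility.** The density of $G$ with respect to $G_{-h}$ is

$$\frac{e^{\varepsilon\hat u_h}}{\mathbb E_{G_{-h}}e^{\varepsilon\hat u_h}}\le e^\varepsilon,$$

because $0\le\hat u_h\le1$. So $Q_h$ is a probability distribution on $K$. Also, $e^{b/3}-1\le b/2$ for $b\le1$, so the weight in Step 4 is nonnegative.

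**Incentives.** Suppose that $h$ demonstrates $p_h$ and plays $q_h$ under free control. By (1), her utility is

$$\frac b2\,u_h(p_h)+\Big(\alpha-\frac b2-\kappa\Big)u_h(q_h)+(1-\alpha)e^\varepsilon\,\mathbb E_{G_{-h}}u_h .$$

The last term does not depend on her strategy. It is therefore dominant to maximize $u_h$ over $B$ in Step 1 and over $K$ in Step 4. A nonconstant affine function has a unique maximizer on a ball, which lies in the direction of its gradient from the center. That direction determines the normalized reward, so $\hat u_h=u_h$.

**Cost.** Only Steps 1 and 3 can be suboptimal for $h$. Their total weight is at most $b$.

**Loss.** Put $\phi=\varepsilon Nw$, so that $G\propto e^\phi\nu$. It suffices to show that $\mathbb E_G\phi\ge\max\phi-D$, since then $w^*-w(x)\le D/(\varepsilon N)=3D/(bN)$.

If $\nu$ is uniform on $M$ vertices, let $H(G)\le\ln M$ be the entropy of $G$. Then

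$$\mathbb E_G\phi=\ln\sum_pe^{\phi(p)}-H(G)\ge\max\phi-\ln M .$$

If $\nu$ is uniform on $K$, we use a standard bound (Kalai and Vempala, 2006), which we prove for any continuous concave $\phi$. Translate so that $\phi$ attains its maximum $0$ at the origin, and let $Z(\lambda)=\int_Ke^{\lambda\phi}$. For $\lambda\ge1$, we have $K/\lambda\subseteq K$ and $\lambda\phi(p/\lambda)\ge\phi(p)$. Hence $Z(\lambda)\ge\lambda^{-d}Z(1)$, with equality at $\lambda=1$. Differentiating there gives $\mathbb E_G\phi=(\ln Z)'(1)\ge-d$. ∎

For a general criterion $W$ as in Section 3.2, the exponents of $G$ and $G_{-h}$ again differ by a function with values in $[0,\varepsilon]$. Feasibility and incentives are therefore unchanged. The bound for concave $\phi$ and Jensen's inequality give the welfare guarantee.

*Proof of Theorem 5.* Dominant strategies form an equilibrium under every prior, so $\mathcal R_{\mathrm{Bayes}}\le\mathcal R_{\mathrm{dom}}$. Regret never exceeds $1$. For $\alpha>0$, Theorem 4 with $b=\min\{\alpha,\sqrt{D/N}\}$ gives

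$$\mathcal R_{\mathrm{dom}}\le4\sqrt{\frac DN}+\frac{3D}{\alpha N}.$$

For the lower bound, apply Theorem 3 with $b=\min\{\alpha,\ c\sqrt{\Lambda/N}\}$. There are two cases.

- If $b=\alpha$, the cost is automatically at most $b$. The expected loss is then at least $c\min\{1,\Lambda/(\alpha N)\}$. In this case $\sqrt{\Lambda/N}\le\Lambda/(\alpha N)$.
- If $b<\alpha$, either the expected cost exceeds $c\sqrt{\Lambda/N}$, or the expected loss is at least $c\sqrt{\Lambda/N}$. In this case $\Lambda/(\alpha N)\le c^{-1}\sqrt{\Lambda/N}$.

In both cases the expected regret is

$$\Omega\left(\min\left\{1,\ \sqrt{\frac{\Lambda}{N}}+\frac{\Lambda}{\alpha N}\right\}\right).$$

Replacing $\Lambda=\min\{D,N\}$ by $D$ leaves this minimum unchanged, which completes the proof. ∎
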